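# Constraint-Aware Bandits on Down-Closed Families with a Linear Oracle: The Exact Approximation Threshold

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study combinatorial bandits with one long-term cost constraint and a reward that is a monotone concave function φ of a sum. This includes the disjunctive cascade reward, for which Dai et al. obtain the ratio 1−1/e on matroids. We determine the best ratio that can be guaranteed on all down-closed action families given by a linear optimization oracle. It is an explicit constant α_φ ≥ 3/4, equal to 0.8087… for the cascade. For cascades with independent arms, and for Lipschitz φ with semi-bandit feedback, a policy attains this ratio with Õ(√T) regret and Õ(1/√T) expected violation. On L arms it makes Õ(L) oracle calls per round. Any larger constant ratio requires exponentially many calls, even when all means are known. A larger ratio is also NP-hard on explicit families with polynomial-time linear optimization and, under the Small Set Expansion Hypothesis, on bipartite conflict graphs. Without down-closure, polynomially many calls give only Θ(K^{−1/2}) for cascades of length at most K when L ≥ K⁴.**

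## I. Introduction

In a constraint-aware combinatorial bandit, an agent repeatedly chooses a feasible set of arms with unknown rewards and costs, and must keep its average cost below a threshold. The offline problem is hard, so regret is measured against a fraction α of the optimum. Any loss in α costs reward linear in the horizon.

Dai et al. [1] formulate this problem for *linearizable* action families and solve it by relaxation and rounding (RR). They obtain α = 1 for linear and conjunctive rewards. For the disjunctive reward, which is the probability that some selected arm succeeds, they obtain 1−1/e on matroids and remark that this is optimal unless P = NP. That barrier concerns general submodular rewards and does not apply to this one (Section II).

Their disjunctive relaxation also does not extend to all linearizable families. Consider the stable sets of the complete bipartite graph $K_{n,n}$. The only lottery with all marginals 1/2 plays each side with probability 1/2. If the arms on one side always succeed and the others always fail, this lottery earns 1/2, whereas the multilinear relaxation predicts $1-2^{-n}$.

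We therefore ask: *what ratio is achievable when all we can do with the action family is optimize linear functions over it?*

We make three contributions.

1. For down-closed families and rewards $\varphi(\sum_{i\in S}a_i)$ with monotone concave φ, we attain an explicit ratio $\alpha_\varphi$. We give regret and violation bounds for independent cascades and for Lipschitz φ with semi-bandit feedback (Theorem 1).
2. We prove that $\alpha_\varphi$ cannot be improved in the worst case over these families, by RR or by any other efficient method (Theorem 2). The oracle bound is unconditional. For the cascade, $\alpha_\varphi=0.8087\ldots$ (Corollary 1).
3. We show that no constant ratio is possible without down-closure, and find the optimal order for the cascade when $L\ge K^4$ (Theorem 3).

## II. Related Work

Table I compares the known ratios. By concavity, a β-approximation for budgeted linear maximization is also a β-approximation for our rewards. The scheme of Berger et al. [2] therefore already gives 1−ε on matroids. For general down-closed families, the best earlier guarantee we know is the 1/2−ε that follows from Lagrangian relaxation [3]. For linear rewards and a hard budget, Doron-Arad and Shachnai [4] show that 1/2 is optimal on bipartite conflict graphs under the Small Set Expansion Hypothesis (SSEH).

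**TABLE I: Approximation ratios.**

| Family | Reward | Ratio | Source |
|---|---|---|---|
| Matroid | Disjunctive | $1-1/e$ | [1] |
| Matroid | Concave of a sum | $1-\varepsilon$, offline | from [2] |
| Down-closed, oracle | Concave of a sum | $1/2-\varepsilon$, offline | from [3] |
| Down-closed, oracle | Monotone submodular | at most $\tilde O(L^{-1/2})$ | [5] |
| Down-closed, oracle | Concave of a sum | exactly $\alpha_\varphi$ | Lemmas 2–3, Theorem 2 |
| Arbitrary, oracle | Disjunctive | $\Theta(K^{-1/2})$ if $L\ge K^4$ | Theorem 3 |

Atamtürk and Gómez [6] approximate a linear term plus a concave term over the vertices of a polytope, without a budget.

We borrow several ideas. Bruggmann and Zenklusen [5] hide a set from a linear oracle. Dobzinski and Vondrák [7] turn query bounds into computational hardness by list decoding. Our graph reduction starts from Manurangsi's biclique hardness [8] and unbalances it by a product, as [4] does with a different product. Guessing a largest element and bisecting on a multiplier are standard. Our statistical analysis follows the triggering-probability and variance-aware arguments of [9], [10]. The new results are the threshold and the matching algorithm and instances.

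## III. Model and Preliminaries

### A. Feasible Sets

There are $L$ arms and a family $\mathcal F\subseteq 2^{[L]}$ of actions. Every arm belongs to some action, and $K=\max_{S\in\mathcal F}|S|$. We write $v(S)=\sum_{i\in S}v_i$. The family is *down-closed* if every subset of an action is an action.

A *linear oracle* takes $v\in\mathbb R^L$ and returns an action maximizing $v(S)$. By using large positive or negative entries, a call can also force given arms in or out, or detect that this is impossible. Policies may be randomized and must always play actions of $\mathcal F$.

### B. Rewards, Costs and Feedback

Fix a continuous, concave, nondecreasing $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(0)=0$ and $\varphi\not\equiv0$. Arm $i$ has weight $a_i\ge0$, and the reward of $S$ is $f(S)=\varphi(a(S))$.

In each round, arm $i$ has an outcome and a cost in $[0,1]$, with means $w_i$ and $c_i$. Rounds are i.i.d., and the costs of all selected arms are observed. We consider two models.

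- **Semi-bandit.** Here $a_i=w_i$, and all selected outcomes are observed. Put $U=\varphi(K)$.
- **Cascade.** Outcomes are independent Bernoulli variables, observed in an order fixed before the round, up to the first success. Here $f(S)=1-\prod_{i\in S}(1-w_i)$, so $\varphi(z)=1-e^{-z}$ and $a_i=-\ln(1-w_i)$. Put $U=1$.

In both models $f\le U\le\sup\varphi$.

### C. Regret and Violation

For a budget $b\in(0,K]$, let $f^*=\max\{f(S):S\in\mathcal F,\ c(S)\le b\}$. Let $C_t$ be the realized cost of the action $S_t$ played in round $t$. As in [1], for a known horizon $T\ge2$ define

$$R^\alpha(T)=\alpha Tf^*-\mathbb E\sum_{t=1}^T f(S_t),\qquad V(T)=\Big[\frac1T\sum_{t=1}^TC_t-b\Big]_+ .$$

Let $\mathrm{OPT}\ge f^*$ be the largest expected reward of a lottery over $\mathcal F$ with expected cost at most $b$. Our guarantees hold against OPT. Our lower bounds hold against the weaker benchmark $f^*$.

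## IV. Algorithm Design

### A. The Threshold

**Definition 1.** For $0<\mu<\sup\varphi$, let

$$\tau(\mu)=\min\{z:\varphi(z)=\mu\},\qquad \kappa(\mu)=\sup_{z>0}\frac{\varphi(z)-\mu}{z}.$$

Both are positive and finite. Define

$$\alpha_\varphi=\inf_{0<\mu<\sup\varphi,\ y\ge0}\ \frac{\mu+\kappa(\mu)\,y}{\varphi(\tau(\mu)+y)}.\tag{1}$$

To interpret (1), suppose weight τ is free and further weight costs one per unit. Combining the two sources earns $\varphi(\tau+y)$ at cost $y$. Alternating between them earns at most $\mu+\kappa y$ at the same average cost.

**Lemma 1.** *We have $3/4\le\alpha_\varphi\le1$, and $\alpha_\varphi=1$ if and only if φ is linear.*

*Proof.* Taking $y=0$ gives the upper bound. Put $z=\tau+y$ and $u=\mu/\varphi(z)\in(0,1]$. Concavity gives $\tau\le uz$, and by definition $\kappa\ge(1-u)\varphi(z)/z$. So the ratio in (1) is at least $u+(1-u)^2\ge3/4$.

For linear φ the ratio is always 1. Conversely, suppose $\alpha_\varphi=1$. If the supremum defining some $\kappa(\mu)$ were attained at $s$, then $y=s-\tau>0$ would give a ratio below 1. Hence $\kappa(\mu)=\kappa_\infty:=\lim_{z\to\infty}\varphi(z)/z$ for all μ. Then $\kappa_\infty z\le\varphi(z)\le\mu+\kappa_\infty z$, and letting $\mu\to0$ shows that φ is linear. □

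### B. Optimization with Prices

Our algorithms treat real arithmetic, logarithms and evaluations of φ, τ and κ as unit-cost operations. A *pricing routine with ratio α* takes finite weights $a\ge0$ with $f\le U$ and prices $p\ge0$. It returns $\hat S\in\mathcal F$ such that

$$f(\hat S)-p(\hat S)\ \ge\ \alpha f(S)-p(S)-U/T\qquad\text{for all }S\in\mathcal F.\tag{2}$$

**Lemma 2.** *Every down-closed family has a pricing routine with ratio $\alpha_\varphi$ that makes $L\lceil\log_2T\rceil$ oracle calls.*

*Proof.* Fix an arm $g$. Let $\mathcal F_g$ consist of the sets $S\not\ni g$ such that $S\cup\{g\}\in\mathcal F$ and $a_i\le a_g$ for all $i\in S$. This family is down-closed. Write $z(S)=a_g+a(S)$.

To *test* a level $\mu\in(0,U)$, use one oracle call to find $S\in\mathcal F_g$ maximizing $\kappa a(S)-p(S)$, where $\kappa=\kappa(\mu)$ and $\tau=\tau(\mu)$. By down-closure, $p_i\le\kappa a_i$ for all $i\in S$. The test succeeds if

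$$p(S)\le\kappa\,(z(S)-\tau).$$

*If the test succeeds, some prefix $S'$ of $S$, in any fixed order, satisfies $\varphi(z(S'))-p(S')\ge\mu$.* Let $s$ attain the supremum defining κ, with $s=\infty$ if it is not attained. The concave function $G(z)=\varphi(z)-\kappa z$ is nondecreasing up to $s$. Indeed, if $s<\infty$ then $G$ has its maximum μ at $s$, and otherwise κ is the asymptotic slope of φ.

Success implies $z(S)\ge\tau$. If $z(S)\le s$, then

$$\varphi(z(S))-p(S)\ge G(z(S))+\kappa\tau\ge G(\tau)+\kappa\tau=\mu.$$

If $z(S)>s$, take the shortest prefix $S'$ with $z(S')\ge s$. Either it is empty or its last arm has weight at most $a_g$. In both cases $a(S')\le s$. Hence

$$\varphi(z(S'))-p(S')\ge\varphi(s)-\kappa s=\mu.$$

*If the test fails, every $S'\in\mathcal F_g$ satisfies $\alpha_\varphi\varphi(z(S'))-p(S')\le\mu$.* By maximality of $S$, we have $p(S')\ge\kappa y$ for $y=[z(S')-\tau]_+$. By (1),

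$$\alpha_\varphi\varphi(z(S'))\le\alpha_\varphi\varphi(\tau+y)\le\mu+\kappa y\le\mu+p(S').$$

The conclusion of success holds at $\mu=0$ with $S'=\emptyset$. The conclusion of failure holds at $\mu=U$. Bisection preserves these two conclusions at the ends of an interval. After $\lceil\log_2T\rceil$ tests we therefore have $S_g\in\mathcal F_g$ with

$$\varphi(z(S_g))-p(S_g)\ge\max_{S'\in\mathcal F_g}\big[\alpha_\varphi\varphi(z(S'))-p(S')\big]-U/T.$$

Subtracting $p_g$ gives (2) for every action in which $g$ is a heaviest arm. Return the set with the largest $f-p$ among $\emptyset$ and all sets $S_g\cup\{g\}$. □

**Lemma 3.** *Suppose some action has cost at most $b$. Then $O(\log(KT))$ calls to a pricing routine with ratio α yield a lottery on at most two actions with expected cost at most $b+1/T$ and expected reward at least $\alpha\,\mathrm{OPT}-2U/T$.*

*Proof.* Let $S_\lambda$ be the output for $p=\lambda c$, and put $b'=b+1/T$. Averaging (2) over an optimal lottery gives

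$$f(S_\lambda)\ge\alpha\,\mathrm{OPT}-U/T+\lambda\,(c(S_\lambda)-b).\tag{3}$$

At $\lambda=2UT$ this forces $c(S_\lambda)\le b'$. If $c(S_0)\le b'$, return $S_0$.

Otherwise bisect, maintaining $\lambda^-<\lambda^+$ and $c(S_{\lambda^-})>b'\ge c(S_{\lambda^+})$, until $(\lambda^+-\lambda^-)b'\le U/T$. Mix the two actions so that the expected cost is $b'$. Inequality (3) remains true with $b'$ in place of $b$. Under the mixture, its last term then has mean at least $-(\lambda^+-\lambda^-)b'\ge-U/T$. □

### C. Online Learning

Let $\ell=\ln(4LT^2)$. Given $n$ samples with empirical mean $\hat u$ (zero if $n=0$), put $x=\ell/\max\{n,1\}$ and form the confidence set

$$I=\{u\in[0,1]:|u-\hat u|\le\sqrt{2ux}+x\}.$$

**Algorithm 1.** In each round $t$:

1. Let $\bar w_{t,i}$ be the largest point of the confidence set for $w_i$. Let $\underline c_{t,i}$ be the smallest point of the confidence set for $c_i$.
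2. Use the weights $\bar w_{t,i}$ in the semi-bandit model and $-\ln\max\{1-\bar w_{t,i},1/T\}$ in the cascade model.
3. Apply Lemmas 2 and 3 with these weights and the costs $\underline c_t$.
4. Draw $S_t$ from the resulting lottery, play it, and record the feedback.

## V. Theoretical Analysis

### A. Regret and Violation Analysis

Put $\Lambda=L\ell(2+\ln T)$.

**Theorem 1.** *Let $\mathcal F$ be down-closed. Consider the cascade model with $B=1$, or the semi-bandit model with a $B$-Lipschitz φ. Algorithm 1 makes $O(L\log^2(KT))$ oracle calls per round and satisfies*

$$R^{\alpha_\varphi}(T)\le6\sqrt{BU\Lambda T}+6B\Lambda+4U,\qquad \mathbb EV(T)=O\Big(\sqrt{\frac{b\Lambda}T}+\frac\Lambda T+\frac K{\sqrt T}\Big).$$

*The regret bound also holds with* OPT *in place of $f^*$.*

*Proof.* Let $\mathcal N_t$ be the event that all confidence sets in round $t$ contain their true means. A $[0,1]$-valued variable has variance at most its mean. So Bernstein's inequality and a union bound give $\Pr(\mathcal N_t^c)\le4LTe^{-\ell}=1/T$.

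If $u$ and $u+\Delta$ lie in one confidence set, with $\Delta\ge0$, then

$$\Delta\le2\sqrt{2ux}+\sqrt{2\Delta x}+2x\le2\sqrt{2ux}+\Delta/2+3x.$$

Therefore

$$\Delta\le6(\sqrt{ux}+x).\tag{4}$$

*Regret.* Write $\mathbb E_t$ for expectation given the past, and $\bar f_t$ for the reward with means $\bar w_t$. The truncation in step 2 lowers any reward by at most $1/T$. On $\mathcal N_t$, a true optimal lottery is feasible for $\underline c_t$, so Lemma 3 gives

$$\mathbb E_t\bar f_t(S_t)\ge\alpha_\varphi\mathrm{OPT}-3U/T.$$

For $i\in S_t$, let $q_i$ be the probability that its outcome is observed, given the past and $S_t$. Let $x_{t,i}$ be its current value of $x$, and put $X_t=\sum_{i\in S_t}q_ix_{t,i}$. Summing over the successive observations of each arm gives $\mathbb E\sum_tX_t\le\Lambda$. We claim that on $\mathcal N_t$,

$$\bar f_t(S_t)-f(S_t)\le6\sqrt{BUX_t}+6BX_t.\tag{5}$$

In the cascade model, telescoping the product bounds the left side by $\sum_iq_i(\bar w_{t,i}-w_i)$. Since $\sum_iq_iw_i=f(S_t)\le1$, inequality (4) and Cauchy–Schwarz give (5).

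In the semi-bandit model, let $z=w(S_t)$ and let $d$ be the right derivative of φ at $z$. The left side is at most $6d(\sqrt{zX_t}+X_t)$. Since $d\le B$ and $dz\le\varphi(z)\le U$, we again obtain (5).

Sum (5) over $t$ and apply Jensen's inequality. Optimization errors add $3U$, and rounds in which $\mathcal N_t$ fails add at most $U$.

*Violation.* Let $X'_t$ be the sum over $S_t$ of the values of $x$ for the cost estimates. Again $\mathbb E\sum_tX'_t\le\Lambda$. On $\mathcal N_t$, Lemma 3, inequality (4) with $u=\underline c_{t,i}$, and Cauchy–Schwarz give

$$\mathbb E_tC_t-b\le1/T+6\sqrt{(b+1/T)\,\mathbb E_tX'_t}+6\,\mathbb E_tX'_t.$$

Outside $\mathcal N_t$ the left side is at most $K$. Orthogonality of martingale differences gives $\mathbb E|\sum_t(C_t-\mathbb E_tC_t)|\le K\sqrt T$. Summing, applying Jensen's inequality and dividing by $T$ proves the bound. □

### B. Matching Lower Bounds

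An *efficient α-learner* for a class of families is a randomized algorithm with running time $\mathrm{poly}(L,T)$ that guarantees

$$R^\alpha(T)/T+\mathbb EV(T)\le\mathrm{poly}(L)\,T^{-\beta}$$

for some fixed $\beta>0$.

**Theorem 2.** *Fix either feedback model and $\alpha\in(\alpha_\varphi,1]$. The following hold even for policies that are given all weights and mean costs.*

*(a) There is $\gamma>0$ such that, for infinitely many $L$ and every $T$, any policy making at most $e^{\gamma L}$ oracle calls in total has $R^\alpha(T)/T+\mathbb EV(T)\ge\gamma$ on some down-closed instance.*

*(b) There is a class of down-closed families with polynomial-size descriptions and deterministic polynomial-time linear optimization that has no efficient α-learner unless* NP = RP.

*(c) Assuming SSEH, the stable sets of bipartite graphs have no efficient α-learner unless* NP = RP.

All three parts use the same weights and costs. By (1) and continuity of φ, we can choose μ, rationals $z_0\in(0,\tau(\mu)]$ and $y>0$, a number $\varepsilon>0$, and $\rho=2^{-m-1}$ with an integer $m\ge1$, such that

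$$\alpha\,\varphi\big((1-3\rho)(z_0+y)\big)\ge\mu+\kappa y+2\varepsilon,\qquad\kappa=\kappa(\mu).\tag{6}$$

Choose a power of two $\theta<\rho$ with $\varphi(\theta(z_0+y/\rho))\le\varepsilon$, and put $M=\varphi(z_0+y/\rho)$. These constants depend only on φ and α.

The arms form two sides $E_1,E_2$, each of sufficiently large size $N$.

- An arm of $E_1$ has weight $z_0/N$ and deterministic cost 0.
- An arm of $E_2$ has weight $y/(\rho N)$ and deterministic cost 1.

Outcomes are independent Bernoulli variables, and the budget is $b=\rho N$. Call a set *lopsided* if it has at most $\theta N$ arms on at least one side. Call it *rich* if it has at least $(1-3\rho)N$ arms in $E_1$ and at least $\rho N$ arms in $E_2$.

**Lemma 4 (Gap).** *Suppose a down-closed family contains a rich set. If a policy ever plays a set that is not lopsided with probability π, then*

$$R^\alpha(T)/T+\mathbb EV(T)\ge\varepsilon-M\pi.$$

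*Proof.* Trim the rich set to $\lfloor\rho N\rfloor$ arms of $E_2$. It now meets the budget and, for $N\ge\rho^{-2}$, has weight at least $(1-3\rho)(z_0+y)$. So (6) gives $\alpha f^*\ge\mu+\kappa y+2\varepsilon$.

Put $\lambda=\kappa y/b$, which is at most 1 for large $N$. For a set $S$, let $z_j=a(S\cap E_j)$. Subadditivity of φ and Definition 1 give

$$f(S)\le\varphi(z_1)+\varphi(z_2),\qquad\varphi(z_1)\le\mu,\qquad\varphi(z_2)\le\mu+\kappa z_2=\mu+\lambda c(S).$$

If $S$ is lopsided, one of $\varphi(z_1),\varphi(z_2)$ is at most ε. Hence

$$\alpha f^*-f(S)+\lambda(c(S)-b)\ge\varepsilon.$$

For any other set, $f(S)\le M$, so the left side is at least $\varepsilon-M$. Average over rounds, take expectations, and use $\lambda\le1$. □

Let $\mathcal F_0$ be the down-closed family of all lopsided sets. We next show that adding a rich set to $\mathcal F_0$ rarely changes a linear optimum.

Let $N$ be a power of two, put $r=\theta N$, and identify each side with $[N]$. For $A\subseteq[N]$ of size $\rho N$, let $H_A$ consist of $[N]\setminus A$ on side 1 and $A$ on side 2. This set is rich.

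By down-closure it suffices to consider queries $v\ge0$. On side $j$, let $t_j$ be the $r$-th largest entry of $v$. Define $\omega_j(i)=\min\{v_i,t_j\}/t_j\in[0,1]$, with $\omega_j=0$ if $t_j=0$. Say that $v$ *exposes* $A$ if

$$|\omega_j(A)-\rho\,\omega_j([N])|>\rho r\quad\text{for some }j\in\{1,2\}.\tag{7}$$

**Lemma 5 (Hiding).** *If $v$ does not expose $A$, then $v(H_A)\le\max_{S\in\mathcal F_0}v(S)$.*

*Proof.* Let $h_j$ be the sum of the $r$ largest entries on side $j$, and $d_j$ the sum of the others. Then

$$\max_{S\in\mathcal F_0}v(S)=h_1+h_2+\max\{d_1,d_2\}.$$

On side $j$, write $v=[v-t_j]_++t_j\omega_j$. The first part has total $h_j-rt_j$, and the second has total $rt_j+d_j$. Put $\rho_1=1-\rho$ and $\rho_2=\rho$. Since (7) fails and $\rho_j+\rho\le1$,

$$v(H_A\cap E_j)\le h_j-rt_j+\rho_j(rt_j+d_j)+\rho rt_j\le h_j+\rho_jd_j.$$

Add the two inequalities and use $\rho_1+\rho_2=1$. □

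*Proof of Theorem 2(a).* Choose $A$ uniformly, and let $\mathcal F_A=\mathcal F_0\cup2^{H_A}$. Both families have $K=N+r$. Fix an oracle for $\mathcal F_0$, and let the oracle for $\mathcal F_A$ give the same answer whenever that answer is optimal.

By Hoeffding's inequality for sampling without replacement, a fixed query exposes $A$ with probability at most $4e^{-2\rho\theta^2N}$. Run the policy on both families with the same randomness and outcomes. The run on $\mathcal F_0$ is independent of $A$ and plays only lopsided sets. By Lemma 5, the two runs agree unless one of its queries exposes $A$.

Since $L=2N$, the average of π over $A$ is at most $4e^{(\gamma-\rho\theta^2)L}$. Take $\gamma=\min\{\varepsilon,\rho\theta^2\}/2$ and apply Lemma 4 with $L$ large. □

*Proof of Theorem 2(b).* We use Sudan's list decoding theorem [11] in the following form. Given at most $D$ points of $\mathbb F_q^2$ and $n\le q$, all polynomials of degree less than $n$ passing through more than $2\sqrt{nD}$ of the points can be listed deterministically in time $\mathrm{poly}(q)$.

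Let Φ be a 3-CNF formula on $n$ variables, with $n$ large. Put $\xi=\rho\theta$, and let $q$ be the least power of two with $q\ge16n/\xi^4$. Set $N=q^3$, identify $[N]$ with $\mathbb F_q^3$, and fix $J\subseteq\mathbb F_q$ of size $\rho q$. For an assignment $\sigma\in\{0,1\}^n$, define

$$P_\sigma(u)=\sum_{k=1}^n\sigma_ku^{k-1},\qquad A_\sigma=\{(u,s,s'):sP_\sigma(u)+s'\in J\}.$$

Then $|A_\sigma|=\rho N$. Let $\mathcal F_\Phi$ consist of $\mathcal F_0$ and all subsets of $H_{A_\sigma}$ for satisfying assignments σ.

*Linear optimization takes polynomial time.* For $z\in\mathbb F_q$, let $\chi_z(s,s')=\mathbb 1[sz+s'\in J]-\rho$. Under the uniform measure on $\mathbb F_q^2$, the variables $sz+s'$ are uniform and pairwise independent. So the functions $\chi_z$ are orthogonal, with squared norm $\rho(1-\rho)\le1/4$.

Fix a query $v$ and a side $j$. Call a point $(u,z)$ *heavy* if $|\langle\omega_j(u,\cdot,\cdot),\chi_z\rangle|\ge\xi/2$. By Bessel's inequality, each $u$ has at most $\xi^{-2}$ heavy points. Thus there are at most $D=q/\xi^2$ in total.

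If (7) holds for $A_\sigma$ and $j$, then

$$\Big|\frac1q\sum_u\langle\omega_j(u,\cdot,\cdot),\chi_{P_\sigma(u)}\rangle\Big|>\xi.$$

Each inner product has absolute value at most 1. So $P_\sigma$ passes through more than $\xi q/2\ge2\sqrt{nD}$ heavy points.

Two applications of Sudan's theorem therefore give a list containing every σ for which $A_\sigma$ is exposed. Keep the satisfying assignments in the list, and compare their sets $H_{A_\sigma}$ with the best lopsided set, which is found by sorting. By Lemma 5, the best of these sets is optimal in $\mathcal F_\Phi$.

*Learning is hard.* Given an efficient α-learner, choose $T=\mathrm{poly}(L)$ so that its guarantee is at most $\varepsilon/2$. Simulate it on $\mathcal F_\Phi$, and accept if it plays a set that is not lopsided. The weights are rational, so the feedback can be sampled in polynomial time with exponentially small error.

If Φ is unsatisfiable, then $\mathcal F_\Phi=\mathcal F_0$ and we never accept. Otherwise Lemma 4 gives acceptance probability at least $\varepsilon/(2M)-o(1)$. Repetition puts 3-SAT in RP. □

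*Proof of Theorem 2(c).* We use [8, Lemma 9], stated for the bipartite complement. Assuming SSEH, for every $\delta>0$ it is NP-hard to distinguish two cases for a bipartite graph with equal sides $V_1,V_2$:

- **Yes:** some $X_1\subseteq V_1$ and $X_2\subseteq V_2$, each of density at least $1/2-\delta$, have no edge between them.
- **No:** any two sets of density at least δ on opposite sides have an edge between them.

Take $E_j=V_j^m$, and join two tuples if they are adjacent in every coordinate. Since $2^{-m}=2\rho$, we can choose δ so that $m\delta\le\theta$, $(1/2+\delta)^m\le3\rho$ and $(1/2-\delta)^m\ge\rho$.

In the Yes case, take the tuples of $E_1$ with some coordinate in $X_1$ and the tuples of $E_2$ with all coordinates in $X_2$. Together they form a rich stable set.

In the No case, we show by induction on $k$ that any sets $Y_j\subseteq V_j^k$ of density at least $k\delta$ have an edge between them. The case $k=1$ is the hypothesis. For $k>1$, consider the first coordinates whose fibre in $Y_j$ has density at least $(k-1)\delta$. They have density at least δ in $V_j$, so two of them on opposite sides are adjacent. Apply the induction hypothesis to their fibres.

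Taking $k=m$ shows that every stable set is lopsided in the No case. The simulation from part (b) now distinguishes the two cases. □

### C. Discussion: The Role of Down-Closure

Lemma 2 discards arms from the oracle's answer. When this is not allowed, no constant ratio is possible.

**Theorem 3.** *Let $m$ be an integer with $1\le m\le K$.*

*(a) Consider either model of Theorem 1 on any family that has a linear oracle and an action of cost at most $b$. The bounds of Theorem 1 can be achieved with $\sqrt{m/K}$ in place of $\alpha_\varphi$, using $O(L^m\log(KT))$ calls per round.*

*(b) Consider the cascade model with $K\ge49m$, $L\ge K^4$ and $\alpha=7\sqrt{m/K}$. Any policy making at most $L^{m/2}$ calls in total has $R^\alpha(T)/T+\mathbb EV(T)\ge0.4\sqrt{m/K}$ on some such family.*

*Proof.* (a) The proof of Theorem 1 uses down-closure only to obtain a pricing routine and an affordable action. An affordable action exists for $\underline c_t$ on $\mathcal N_t$. In a round where the search of Lemma 3 fails, play any action. It remains to construct the routine.

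Test each set of fewer than $m$ arms for feasibility. Then, for each set $Q$ of $m$ arms, consider the actions containing $Q$ whose other arms are no heavier than any arm of $Q$. Their weights lie in $[h,hK/m]$, where $h=a(Q)$.

If this interval is a point, minimize price over these actions. Otherwise let ψ be the chord of φ over the interval. By concavity and monotonicity, on this interval

$$\varphi(z)\ge\psi(z)\ge\max\Big\{\varphi(h),\ \frac{zm}{hK}\varphi\Big(\frac{hK}m\Big)\Big\}\ge\max\Big\{\frac hz,\frac{zm}{hK}\Big\}\varphi(z)\ge\sqrt{\frac mK}\,\varphi(z).$$

One call maximizes the affine function $\psi(a(S))-p(S)$ over these actions. The candidate with the largest $f-p$ satisfies (2) with ratio $\sqrt{m/K}$.

(b) Let $k=\lceil\sqrt{mK}\rceil$. Give every arm weight $1/k$ and cost 1, and set $b=k$. Let $\mathcal G$ consist of all sets of size at most $m$ or exactly $K$. Add one uniformly random $k$-set $H$, so that $f^*=1-1/e$.

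Fix a query $v$, and let $W$ hold its $K$ largest entries. If they are all nonnegative, then $v(H)\le v(W)$. Otherwise all entries outside $W$ are negative, and $v(H)\le v(H\cap W)$. So $H$ beats $\mathcal G$ only if $|H\cap W|>m$. This has probability at most $(K^2/L)^{m+1}\le L^{-(m+1)/2}$.

By the coupling in Theorem 2(a), for some $H$ the policy ever plays $H$ with probability at most $L^{-1/2}$. Every $S\in\mathcal G$ satisfies $f(S)\le m/k+c(S)/K$. The expected average reward is therefore at most

$$\frac mk+\frac{k+\mathbb EV(T)}K+L^{-1/2}\le4\sqrt{m/K}+\mathbb EV(T).$$

The claim follows from $7(1-1/e)-4>0.4$. □

## VI. Applications

### A. Cascades with Conflicting Arms

Suppose a request is passed through models or links until one succeeds, and certain pairs cannot be reserved together. If the conflict graph is bipartite, a minimum cut computation provides the linear oracle.

**Corollary 1.** *For the cascade reward on down-closed families with a linear oracle, the threshold is*

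$$\alpha^*=\inf_{s>0,\ y\ge0}\frac{e^s-1-s+y}{e^s-(1+s)e^{-y}},\qquad0.8087\le\alpha^*<0.8088.$$

*Algorithm 1 has $\alpha^*$-regret $\tilde O(\sqrt{LT}+L)$. Unless* NP = RP, *no nice RR pair in the sense of [1] has a constant ratio above $\alpha^*$ on the class in Theorem 2(b). Under SSEH, the same holds for bipartite conflict graphs.*

*Proof.* Write $\mu=1-(1+s)e^{-s}$ with $s>0$. The tangent to φ at $s$ is $\mu+e^{-s}z$, so $\kappa=e^{-s}$ and $\tau=s-\ln(1+s)$. Substituting in (1) gives the formula. At $(s,y)=(0.916,0.438)$ the ratio is $0.80871\ldots$

For the lower bound, put $\alpha=0.8087$. We must show

$$(1-\alpha)e^s-1-s+y+\alpha(1+s)e^{-y}\ge0.$$

If $\alpha(1+s)\le1$, the minimum over $y$ is at 0 and equals $(1-\alpha)(e^s-1-s)\ge0$. Otherwise the minimum is

$$D(s)=(1-\alpha)e^s-s+\ln(\alpha(1+s)).$$

The first case shows that $D\ge0$ at the endpoint $s=1/\alpha-1$, and $D(s)\to\infty$ as $s\to\infty$.

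We have $D'(s)=e^s(1-\alpha-k(s))$, where $k(s)=se^{-s}/(1+s)$. The function $k$ increases up to $s_1=(\sqrt5-1)/2$ and then decreases. So the only interior local minimum of $D$ is the root $s_+>s_1$ of $k(s)=1-\alpha$. Since $k(0.9159)<0.1913$, we have $s_+<0.9159$.

At $s_+$, the value of $D$ equals $\ln(\alpha(1+s))-s^2/(1+s)$. This expression decreases for $s>s_1$ and exceeds $10^{-5}$ at $s=0.9159$. Hence $D(s_+)>0$.

The regret bound is Theorem 1. Finally, given the means, a nice RR pair with ratio $\alpha'$ samples in polynomial time an action with expected cost at most $b$ and expected reward at least $\alpha'f^*$ [1, Definition 1]. Repeating it independently gives nonpositive $\alpha'$-regret and $\mathbb EV(T)\le K/\sqrt T$. Theorem 2 excludes this for $\alpha'>\alpha^*$. □

### B. Crowdsensing with a Demand Cap

Suppose a platform values expected data volume up to a unit demand, so that $\varphi(z)=\min\{z,1\}$.

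**Corollary 2.** *For this reward on down-closed families with a linear oracle, the threshold is $3/4$, the smallest value of $\alpha_\varphi$ over all φ.*

*Proof.* At $\mu=1/2$ we have $\tau=\kappa=1/2$. Taking $y=1/2$ in (1) gives $3/4$, which matches Lemma 1. □

## VII. Conclusion and Future Directions

For a monotone concave function of a sum and one long-term budget, formula (1) gives the exact ratio that a linear oracle guarantees on down-closed families. For the disjunctive cascade it is 0.8087…. The lower bound is a worst-case statement with growing action size, and particular families such as matroids allow better ratios. We leave open whether SSEH can be removed for bipartite conflict graphs, and what the threshold is for a sum of several concave terms.
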